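# The Price of Uniform Weights in Optimal Transport Prototype Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform prototype selection gives every selected example the same weight, whereas $k$-medoids lets the weights adapt to the target. We ask how many equally weighted prototypes it takes to match $k$ freely weighted ones in optimal transport similarity. For $K=rk$ equally weighted prototypes, with repetition allowed, we determine the worst-case fraction of the $k$-medoids optimum exactly, in three senses. The best selection retains $r/(1+r)$. The threshold for polynomial-time algorithms is $1-W(r)/r$, where $W$ is Lambert's function: a deterministic algorithm comes arbitrarily close to it, and none exceeds it by a constant unless $\mathrm P=\mathrm{NP}$. The classical greedy algorithm behind UniPROT retains $1-1/\sqrt{1+2r}$. Retaining a $1-\varepsilon$ fraction therefore takes about $k/\varepsilon$, $(k/\varepsilon)\ln(1/\varepsilon)$ and $k/(2\varepsilon^2)$ prototypes, respectively. In contrast, with suitable unequal weights fixed before the data are seen, about $k\ln(1/\varepsilon)$ prototypes suffice.

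## 1 Introduction

Prototype selection summarizes a target distribution by a few examples from a source set. Under optimal transport (OT), finding the best summary with $k$ freely weighted prototypes is the $k$-medoids, or facility location, problem (Cornuéjols et al., 1977; Gurumoorthy et al., 2021). The resulting weights are often very uneven. Chanda et al. (2026) argue that this harms interpretability and minority classes, and their method UniPROT makes all weights equal. They show that greedy maximization of a partial OT surrogate comes within a factor $1-1/e$ of the best equally weighted summary.

That guarantee compares one equally weighted summary with another. It does not say what was lost by giving up the weights, or how many additional prototypes would make up for the loss.

In this work we answer both questions. We compare $K=rk$ equally weighted prototypes with the best $k$ weighted ones. The table gives the worst case over all instances and all $k$.

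| Selection | Fraction retained | At $r=1$ | $r$ needed for $1-\varepsilon$ | $r$ needed for 99% |
|---|---|---|---|---|
| Best possible | $r/(1+r)$ | 0.5000 | $1/\varepsilon-1$ | 99 |
| Polynomial time | $1-W(r)/r$ | 0.4329 | $(1/\varepsilon)\ln(1/\varepsilon)$ | 461 |
| Classical greedy | $1-1/\sqrt{1+2r}$ | 0.4226 | $(1/\varepsilon^2-1)/2$ | 5000 |

The contributions are the following.

- We give a deterministic algorithm with ratio $1-W(r)/r-\varepsilon$ and a matching hardness result for every rational $r>0$.
- We determine the exact ratio of the classical greedy algorithm on the UniPROT surrogate. It tends to 1 as $r$ grows, whereas the standard submodular analysis never gives more than $1-1/e$. Greedy nevertheless needs almost quadratically more prototypes per medoid than an optimal polynomial-time algorithm.
- We show that the expense comes from making the weights equal. Fixing unequal weights in advance is exponentially cheaper in its dependence on $1/\varepsilon$.

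## 2 Preliminaries

The source points are indexed by $[m]$ and the target points by $[n]$. An instance consists of a similarity matrix $S\in\mathbb R_+^{m\times n}$ and a target distribution $\nu\in\Delta_n$. For $N\in\mathbb R_+^m$ we write $|N|=\sum_iN_i$, and $e_i$ is the $i$-th unit vector. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, and $z_+=\max(z,0)$. Inputs to algorithms are rational, and polynomial time means polynomial in the input size and $K$.

**Optimal Transport** similarity between $\mu\in\Delta_m$ and $\nu$ is
$$\mathrm{OT}(\mu,\nu)=\max\{\langle S,\gamma\rangle:\ \gamma\ge0,\ \gamma\mathbf 1=\mu,\ \gamma^\top\mathbf 1=\nu\}.$$
Maximizing over all $\mu$ with at most $k$ support points gives the $k$-medoids optimum
$$L_k=\max_{|O|\le k}\ \sum_j\nu_j\max_{o\in O}S_{oj}.$$

**Partial Optimal Transport** gives the surrogate used by UniPROT. For a budget $K$ and $N\in\mathbb R_+^m$, let
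$$f(N)=\max\{\langle S,\gamma\rangle:\ \gamma\ge0,\ \gamma\mathbf 1\le N,\ \gamma^\top\mathbf 1\le K\nu\}.\tag{1}$$
Since $S\ge0$, the row constraints may be made tight whenever $|N|\le K$. The function $f$ is nondecreasing, concave and piecewise linear.

**Submodularity** of $f$ means that the gain $f(N+e_i)-f(N)$ does not increase as prototypes are added to $N$ (Kawano et al., 2022; Chanda et al., 2026). The *classical greedy algorithm* starts at $N_0=0$. For $t=1,\dots,K$ it sets $N_t=N_{t-1}+e_i$ for an $i$ of largest gain. Its gains $\delta_t=f(N_t)-f(N_{t-1})$ satisfy $\delta_1\ge\dots\ge\delta_K\ge0$.

## 3 Proposed Approach

**Problem setup:** A *uniform selection* is a vector $N\in\mathbb Z_+^m$ with $|N|=K$. Its value is
$$g(N)=\mathrm{OT}(N/K,\nu)=f(N)/K.$$
We put $r=K/k$ and study the ratio $g(N)/L_k$.

A source point may be selected more than once. This is the problem of Chanda et al. on a source containing $K$ copies of each point. Some such assumption is necessary: if only one row of $S$ is nonzero, and that row is constant, then $K$ distinct prototypes retain at most $1/K$ of $L_1$.

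Approximate copies are enough. Suppose each $i$ has $K$ stand-ins $i'$ with $S_{i'j}\ge(1-\eta)S_{ij}$ for all $j$. Then the prototypes of any selection can be replaced, one at a time, by distinct stand-ins, at the loss of a factor $1-\eta$.

### 3.1 The Best Uniform Selection

We begin with the benchmark that ignores computation. It follows from the classical device of rounding weights up.

**Theorem 1.** *Every instance has a uniform selection with $g(N)\ge\frac{K}{K+k-1}L_k$, and one can be computed in polynomial time from an optimal $k$-medoids solution. For every $k$ and $K$ this factor is best possible, even for uniform $\nu$.*

For fixed $r$, the factor decreases to $r/(1+r)$ as $k\to\infty$.

**Remark 1.** Theorem 1 combines with known guarantees in three ways.

- The bound of Chanda et al. gives $(1-1/e)\,r/(1+r)$, which is $0.316$ at $r=1$.
- Comparing $K$ greedy steps with the $K+k-1$ rounded-up prototypes, as in Nemhauser et al. (1978), gives $1-e^{-r/(1+r)}$. This is $0.393$ at $r=1$.
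- Running the $k$-medoids greedy algorithm for $ak$ steps and then rounding gives $(1-e^{-a})\,r/(r+a)$. The best $a$ gives the right leading order of the loss as $r\to\infty$, but only $0.318$ at $r=1$.

### 3.2 The Polynomial-Time Threshold

Let $a=W(r)$ be the positive solution of $ae^a=r$, and define
$$\rho(r)=1-e^{-a}=1-a/r.\tag{2}$$

**Theorem 2.** *Algorithm 1 is deterministic, runs in polynomial time, and returns a uniform selection with*
$$g(N)\ \ge\ \Big(\rho(r)-\frac{2}{\lfloor k^{1/3}\rfloor}\Big)L_k .$$
*Consequently, for every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm achieves $g(N)\ge(\rho(r)-\varepsilon)L_k$ for all $k$ and $K$.*

The two expressions in (2) explain the constant. Suppose we open $ak$ source points by rounding the $k$-medoids linear program. At each similarity level they reach, in expectation, at least a fraction $1-e^{-a}$ of the mass that the program serves at that level. Setting aside one prototype per opened point, to pay for rounding up, leaves capacity for a fraction $1-a/r$ of the target.

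These two losses need not multiply, because mass that was not reached needs no capacity. The work lies in making this hold across all similarity levels, even when a few heavy source points make the reached mass fluctuate.

**Theorem 3.** *Fix a rational $r>0$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a uniform selection with $g(N)\ge(\rho(r)+\varepsilon)L_k$ on all instances with $K=rk$ and uniform $\nu$.*

### 3.3 The Exact Ratio of the Greedy Algorithm

Our analysis of greedy uses a property of transport that is stronger than submodularity: one new prototype displaces at most one unit of a competing solution. This yields a family of bounds on the final gap, one for each intermediate step.

**Lemma 1.** *For every $k$ and every $T\in\{0,\dots,K-1\}$, the classical greedy algorithm satisfies*
$$KL_k-f(N_K)\ \le\ k\,\delta_{T+1}+T\,\delta_K .$$

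**Theorem 4.** *For all $k$ and $K$, the classical greedy algorithm satisfies*
$$g(N_K)\ \ge\ \Big(1-\frac1{\sqrt{1+2r}}\Big)L_k .$$
*For every rational $r>0$ this constant is best possible, even for uniform $\nu$ and however ties are broken.*

Greedy does not use $k$, so one run satisfies the bound for every $k$ at once.

**Remark 2.** The three ratios are distinct for every $r>0$. Indeed, with $r=ae^a$, the inequalities $1+r>e^a>\sqrt{1+2r}$ reduce to $e^{-a}>1-a$ and $\sinh a>a$.

### 3.4 Fixed but Unequal Weights

Uniform weights are both equal and independent of the data. The next result separates these two properties. Call $w\in\Delta_K$ *$(k,\varepsilon)$-sufficient* if every instance has source points $i_1,\dots,i_K$, not necessarily distinct, with $\mathrm{OT}(\sum_tw_te_{i_t},\nu)\ge(1-\varepsilon)L_k$.

**Theorem 5.** *Let $k\ge2$ and $0<\varepsilon<1$. There is a $(k,\varepsilon)$-sufficient vector with $K=\lceil k\ln(1/\varepsilon)\rceil+2k$. Every $(k,\varepsilon)$-sufficient vector has $K\ge(1-o(1))(k-1)\ln(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $k$.*

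By Theorem 1, the uniform vector is sufficient only if $K\ge(k-1)(1/\varepsilon-1)$. All proofs are in Appendix A.

## 4 Algorithm Details

Algorithm 1 starts from the standard relaxation of $k$-medoids, whose value is at least $L_k$:
$$\max\ \sum_{i,j}\nu_jS_{ij}y_{ij}\quad\text{s.t.}\quad 0\le y_{ij}\le x_i,\qquad\sum_iy_{ij}=1,\qquad\sum_ix_i=k.\tag{3}$$
We take $K\ge2$, since for $K=1$ one simply returns the best single point. Put $p=\lfloor k^{1/3}\rfloor$ and $\kappa=k+p^2$. Let $q$ be the largest integer with
$$(1-1/\kappa)^q\ge q/K,\tag{4}$$
so that $1\le q<K$, and put $A=1-q/K$.

Given an optimal solution of (3), define
$$\xi_i=x_i+p^2\sum_j\nu_jy_{ij},\qquad v_{ij}(t)=\frac{y_{ij}}{\xi_i}\,\mathbf 1[S_{ij}>t]\quad(t\ge0),$$
discarding points with $\xi_i=0$. Note that $\sum_i\xi_i=\kappa$. The second term of $\xi_i$ makes heavy points more likely to be drawn, and $v$ credits each draw with correspondingly less.

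Let $i_1,\dots,i_q$ be independent draws from $\xi/\kappa$. Define
$$Y_t=\sum_j\nu_j\Big(1-\prod_{b=1}^q\big(1-v_{i_bj}(t)\big)\Big),\qquad \bar Y_t=\mathbb E\,Y_t,$$
$$Z=\int_0^\infty\Big[\Big(1-\frac1{2p}\Big)Y_t-\frac p{2A}\big(Y_t-\bar Y_t\big)^2\Big]dt .$$

> **Algorithm 1**
>
> **Input:** $S$, $\nu$, budgets $k$ and $K$. **Output:** a uniform selection $N$.
>
> 1. Solve (3) and compute $\xi$, $q$ and $A$.
> 2. For $b=1,\dots,q$, fix $i_b$ to maximize $\mathbb E[Z\mid i_1,\dots,i_b]$.
> 3. Assign every target point to its most similar point among $i_1,\dots,i_q$.
> 4. Keep the part of $\nu$ of mass $A$ with the highest assigned similarity, splitting one target point if necessary.
> 5. Set $N_i=\lceil K\cdot(\text{kept mass assigned to }i)\rceil$, and add arbitrary prototypes until $|N|=K$.

**Computation Cost.** The integrand of $Z$ is a step function of $t$ with at most $mn$ nonzero pieces. On each piece it is a quadratic polynomial in the $n$ products $\prod_b(1-v_{i_bj}(t))$. By independence, the conditional expectation of one such product, or of a product of two, equals the factors already fixed times a power of a one-draw expectation. Step 2 can therefore be carried out exactly in polynomial time.

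## 5 Conclusion

We determined how much of the $k$-medoids optimum survives the requirement of equal weights, for the best selection, for polynomial-time algorithms, and for greedy selection. The three answers differ at every budget ratio.

These are worst-case statements about OT similarity. They do not give multiplicative bounds on OT distance, and the guarantee of Algorithm 1 overtakes that of greedy only for large $k$. Theorem 4 concerns exact marginal gains, and we have not analyzed the faster approximate gains of Chanda et al. It remains open whether a combinatorial algorithm attains $\rho(r)$ with no $\varepsilon$ loss.

# Supplementary Material

Appendix A proves the results in the order in which they were stated. Appendix B discusses related work and the origin of the tools.

## A Theoretical Results

### A.1 Proof of Theorem 1

*1. Guarantee.* Send the mass $K\nu_j$ of each target point to its most similar point in an optimal $k$-medoids set. This plan has value $KL_k$, total mass $K$, and at most $k$ nonzero rows. Rounding each row sum up gives between $K$ and $K+k-1$ copies of source points. Divide each row equally among its copies, so that each copy carries mass at most 1. The $K$ most valuable copies carry at least a fraction $K/(K+k-1)$ of the value.

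*2. Tightness.* Let $\nu$ be uniform and $n\ge k$. One source point has similarity 1 to every target point. For $c\in[k-1]$, another source point has similarity $n/K$ to target point $c$ and 0 to the others. In (1), every selected copy contributes at most 1, so $f(N)\le K$. On the other hand,
$$KL_k\ge(k-1)+K\Big(1-\frac{k-1}n\Big).$$
Let $n\to\infty$. ∎

### A.2 Proof of Theorem 2

Write $\rho=\rho(r)$ and $\sigma=1-(1-1/\kappa)^q$. By (4), $\sigma\le A$.

*1. Feasibility and value.* After scaling by $K$, the kept mass is $K-q$ and lies on at most $q$ source points. Rounding up therefore uses at most $K$ prototypes.

Let $C_t$ be the $\nu$-mass of the target points whose assigned similarity exceeds $t$. The kept part contains mass $\min(A,C_t)$ of such points. Also $0\le Y_t\le C_t$, because $0\le v_{ij}(t)\le\mathbf 1[S_{ij}>t]$. Hence
$$g(N)\ \ge\ \int_0^\infty\min(A,C_t)\,dt\ \ge\ \int_0^\infty\min(A,Y_t)\,dt.\tag{5}$$

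*2. Mean.* Let $\lambda_j(t)=\sum_iy_{ij}\mathbf 1[S_{ij}>t]\in[0,1]$. One draw has $\mathbb E\,v_{i_bj}(t)=\lambda_j(t)/\kappa$, so
$$\bar Y_t=\sum_j\nu_j\big(1-(1-\lambda_j(t)/\kappa)^q\big).$$
On $[0,1]$, the map $\lambda\mapsto1-(1-\lambda/\kappa)^q$ is concave and increases from 0 to $\sigma$. Moreover, $\int_0^\infty\sum_j\nu_j\lambda_j(t)\,dt$ is the value of (3). Thus
$$\bar Y_t\le\sigma\le A\qquad\text{and}\qquad\int_0^\infty\bar Y_t\,dt\ge\sigma L_k.\tag{6}$$

*3. Variance.* Let $Y_t^{(b)}$ be $Y_t$ with the $b$-th factor of each product omitted. Then
$$Y_t-Y_t^{(b)}=\sum_j\nu_j\,v_{i_bj}(t)\prod_{b'\ne b}\big(1-v_{i_{b'}j}(t)\big).$$
This lies in $[0,p^{-2}]$, because $\sum_j\nu_jy_{ij}\le\xi_i/p^2$. Its sum over $b$ is at most $Y_t$: among independent events, exactly one is no more likely to occur than at least one. The Efron–Stein inequality, in the form $\operatorname{Var}Y\le\sum_b\mathbb E(Y-Y^{(b)})^2$ for any $Y^{(b)}$ not depending on the $b$-th draw, gives
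$$\operatorname{Var}Y_t\le\bar Y_t/p^2.\tag{7}$$

*4. The estimator.* For $\eta>0$, $Y\ge0$ and $\bar Y\le A$,
$$\min(A,Y)\ \ge\ (1-\eta)Y-\frac{(Y-\bar Y)^2}{4\eta A}.$$
This is clear when $Y\le A$. When $Y>A$, we have
$$(1-\eta)Y-A\le(Y-\bar Y)-\eta A\le\frac{(Y-\bar Y)^2}{4\eta A}.$$
Take $\eta=1/(2p)$. By (5) and (6), $g(N)$ is at least the value of $Z$ at the chosen $i_1,\dots,i_q$. Step 2 makes that value at least $\mathbb EZ$. By (7) and $A\le1$,
$$\mathbb EZ\ \ge\ \Big(1-\frac1{2p}-\frac1{2pA}\Big)\int_0^\infty\bar Y_t\,dt\ \ge\ \Big(1-\frac1{pA}\Big)\int_0^\infty\bar Y_t\,dt .$$
If $pA\ge1$, then (6) and $\sigma\le A$ give $g(N)\ge(\sigma-1/p)L_k$. If $pA<1$, then $\sigma<1/p$ and the same inequality is trivial.

*5. The constant.* Since $\kappa\ge k+1$, we have $1-1/\kappa\ge e^{-1/k}$. The maximality of $q$ in (4) gives $e^{-(q+1)/k}<(q+1)/K$, which means $q+1>ak$. The function $1-e^{-z}$ is increasing, concave and 1-Lipschitz on $z\ge0$. Therefore
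$$\sigma\ \ge\ 1-e^{-q/\kappa}\ \ge\ 1-e^{-ak/\kappa}-\frac1\kappa\ \ge\ \frac k\kappa\,\rho-\frac1\kappa\ \ge\ \rho-\frac{p^2+1}\kappa\ \ge\ \rho-\frac1p,$$
where the last step uses $\kappa\ge p^3+p^2$. This proves $g(N)\ge(\rho-2/p)L_k$.

Finally, fix $\varepsilon>0$. If $p\ge2/\varepsilon$, run Algorithm 1. Otherwise $k$ is bounded by a constant. In that case solve $k$-medoids by enumeration and apply Theorem 1, whose factor exceeds $\rho$ by Remark 2. ∎

### A.3 Proof of Theorem 3

We use the theorem of Dinur and Steurer (2014): for every $\delta>0$, it is NP-hard to approximate Set Cover on a universe of size $u$ within a factor $(1-\delta)\ln u$. Suppose an algorithm as in Theorem 3 exists. Write $\rho=\rho(r)$, and assume without loss of generality that $\rho+\varepsilon\le1$.

*1. Constants.* For $c\in(0,1)$ and $z\in[0,r]$, let
$$H_c(z)=(1-c)(1-e^{-z})+c\,(1-z/r).$$
For $c=a/(1+a)$, this concave function has zero derivative at $z=a$, where it equals $\rho$ by (2). By continuity, we can fix a rational $c\in(0,1)$ with $H_c\le\rho+\varepsilon/4$ on $[0,r]$.

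Put $\zeta=\varepsilon/(2r)$ and let $r_0$ be the denominator of $r$. Consider a Set Cover instance with optimum $k^*$. If $k^*\le2r_0/\zeta$, enumeration finds an optimal cover. Otherwise some multiple $k$ of $r_0$ satisfies
$$k^*+1\le k\le k^*+r_0\le(1+\zeta/2)k^*.$$
We run the procedure below for every multiple of $r_0$ up to $u+r_0$, abandon any run that stops making progress, and return the smallest cover found. It suffices to analyze this $k$.

*2. One round.* Let $U$ be the set of elements not yet covered. Create $n=|U|\lceil4/\varepsilon\rceil$ equally weighted target points, of which $|U|$ represent the elements of $U$. Each set becomes a source point with similarity $(1-c)n/|U|$ to its elements in $U$ and 0 elsewhere. One further source point, the hub, has similarity $c$ to every target point.

The hub together with an optimal cover shows that $L_k\ge1-\varepsilon/4$. The algorithm therefore returns $N$ with $g(N)\ge\rho+3\varepsilon/4$.

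Suppose $q$ of its $K$ prototypes are sets, and they cover a fraction $\phi$ of $U$. The sets contribute at most $(1-c)\phi$ to $g(N)$, and the hub contributes $c(1-q/K)$. Hence
$$(1-c)\big(\phi-1+e^{-q/k}\big)\ \ge\ g(N)-H_c(q/k)\ \ge\ \varepsilon/2 .$$
In particular $\phi>0$. Since $q/k\le r$,
$$1-\phi\ \le\ e^{-q/k}-\varepsilon/2\ \le\ e^{-q/k-\varepsilon/2}\ \le\ e^{-(1+\zeta)q/k}.\tag{8}$$

*3. Iteration.* Add these sets to the cover and repeat. There are at most $u$ rounds. An element is still uncovered before the last round, so by (8) the earlier rounds use at most $k\ln u/(1+\zeta)$ sets in total. The last round uses at most $rk$. The cover has size at most
$$k^*(1+\zeta/2)\Big(\frac{\ln u}{1+\zeta}+r\Big).$$
For some constant $\delta>0$ and all large $u$, this is at most $(1-\delta)k^*\ln u$. Hence $\mathrm P=\mathrm{NP}$. ∎

### A.4 Proof of Lemma 1

We work with the dual of (1). For $u\in\mathbb R^n$ and $b\in\mathbb R_+^n$, define
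$$\psi_i(u)=\max_j(S_{ij}-u_j)_+,\qquad D_N(u)=K\langle\nu,u\rangle+\sum_iN_i\psi_i(u),\qquad V(N,b)=\min_{u\ge b}D_N(u).$$
Linear programming duality gives $f(N)=V(N,0)$, and $V$ is nondecreasing in $b$. A scalar added to a vector is added to every coordinate.

**Lemma 2.** *Let $N\in\mathbb R_+^m$ and $b,b'\in\mathbb R_+^n$.*

*(a) $V(N,b\vee b')+V(N,b\wedge b')\le V(N,b)+V(N,b')$.*

*(b) Fix $i$ and put $G(b)=V(N+e_i,b)-V(N,b)$. If $b\le b'\le b+z$ for a scalar $z\ge0$, then $0\le G(b)-G(b')\le z$.*

*Proof.* Let $u,u'\in\mathbb R^n$ and $z\ge0$. The vectors $u\vee(u'-z)$ and $(u+z)\wedge u'$ sum to $u+u'$. For every $i$,
$$\psi_i\big(u\vee(u'-z)\big)\le\min\{\psi_i(u),\psi_i(u')+z\},\qquad\psi_i\big((u+z)\wedge u'\big)=\max\{\psi_i(u)-z,\psi_i(u')\}.$$
The two right-hand sides sum to $\psi_i(u)+\psi_i(u')$. Hence
$$D_N\big(u\vee(u'-z)\big)+D_N\big((u+z)\wedge u'\big)\le D_N(u)+D_N(u').\tag{9}$$
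Part (a) follows by applying (9) with $z=0$ to minimizers for $b$ and $b'$.

For the lower bound in (b), take minimizers $u$ for $(N+e_i,b)$ and $u'$ for $(N,b')$. Then $u\vee u'\ge b'$, $u\wedge u'\ge b$ and $\psi_i(u\vee u')\le\psi_i(u)$. So (9) with $z=0$ gives
$$V(N+e_i,b')+V(N,b)\le V(N+e_i,b)+V(N,b').$$

For the upper bound, take minimizers $u$ for $(N,b)$ and $u'$ for $(N+e_i,b')$. Then $u\vee(u'-z)\ge b$, $(u+z)\wedge u'\ge b'$ and $\psi_i(u\vee(u'-z))\le\psi_i(u')+z$. So (9) gives
$$V(N+e_i,b)+V(N,b')\le V(N,b)+V(N+e_i,b')+z.\qquad∎$$

We now prove Lemma 1.

*1. Demand.* For a nonempty set $O\subseteq[m]$ and a price $\theta\ge0$, let $b^O_\theta(j)=\max_{o\in O}(S_{oj}-\theta)_+$. Duality gives
$$V(N,b_\theta^O)=\max\{f(N+M)-\theta|M|:\ M\in\mathbb R_+^m,\ \operatorname{supp}M\subseteq O\}.\tag{10}$$
Indeed, the variable $M_o$ adds the dual constraint $\psi_o(u)\le\theta$.

As a function of $\theta$, (10) is convex, nonincreasing and piecewise linear, and it equals $f(N)$ for large $\theta$. Ignoring finitely many values of $\theta$, define the *demand* for $O$ after $t$ greedy steps by
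$$d_t^O(\theta)=-\frac{d}{d\theta}V(N_t,b_\theta^O).$$
We write $d_t^o$ when $O=\{o\}$. In (10) we may restrict to $|M|\le K$, so $0\le d_t^O\le K$.

*2. One prototype displaces at most one unit of demand.* For $\theta<\theta'$ we have $b^O_{\theta'}\le b^O_\theta\le b^O_{\theta'}+(\theta'-\theta)$. By Lemma 2(b), the function $\theta\mapsto V(N_t,b^O_\theta)-V(N_{t-1},b^O_\theta)$ has slopes in $[0,1]$. That is,
$$d_t^O\le d_{t-1}^O\le d_t^O+1.\tag{11}$$

*3. Demand is subadditive.* Pass from $b^O_{\theta'}$ to $b^O_\theta$ by taking the maximum with $b^o_\theta$ for one $o\in O$ at a time. The current vector $B$ always satisfies $B\ge b^o_{\theta'}$. By Lemma 2(a) and monotonicity,
$$V(N_t,B\vee b_\theta^o)-V(N_t,B)\le V(N_t,b^o_\theta)-V(N_t,B\wedge b^o_\theta)\le V(N_t,b^o_\theta)-V(N_t,b^o_{\theta'}).$$
Sum over $o$, divide by $\theta'-\theta$, and let $\theta'\downarrow\theta$. This gives
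$$d_t^O\le\sum_{o\in O}d_t^o.\tag{12}$$

*4. Demand for a single point.* Let $t<K$ and $\varphi(s)=f(N_t+se_o)-f(N_t)$. This function is concave and nondecreasing, and $\varphi(1)\le\delta_{t+1}$ by the greedy rule. By (10), $d_t^o(\theta)$ is the length of the initial interval on which $\varphi'>\theta$. Therefore
$$\int_0^\infty\min\{1,d_t^o(\theta)\}\,d\theta=\varphi(1)\le\delta_{t+1},\qquad\text{and}\qquad d_t^o(\theta)<1\ \text{ for }\theta>\delta_{t+1}.\tag{13}$$

*5. Integration.* Let $O$ be an optimal $k$-medoids set, fix $T$, and let $c(\theta)$ be the number of steps $t\in\{T+1,\dots,K\}$ with $\delta_t\ge\theta$.

If $\theta>\delta_K$, then $t=T+c(\theta)$ satisfies $t<K$ and $\delta_{t+1}<\theta$. By (11) and (12),
$$d_T^O(\theta)\ \le\ c(\theta)+\sum_{o\in O}d_t^o(\theta)\ \le\ c(\theta)+\sum_{o\in O}\min\{1,d_T^o(\theta)\}.$$
The second inequality uses (13), and (11) for single points.

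If $\theta\le\delta_K$, then $d_T^O(\theta)\le K=c(\theta)+T$.

Integrating over $\theta$ and applying (13) at time $T$ gives
$$V(N_T,b_0^O)-f(N_T)=\int_0^\infty d_T^O(\theta)\,d\theta\ \le\ \sum_{t>T}\delta_t+k\delta_{T+1}+T\delta_K .$$
Finally, $V(N_T,b_0^O)\ge K\langle\nu,b_0^O\rangle=KL_k$ and $f(N_T)+\sum_{t>T}\delta_t=f(N_K)$. ∎

### A.5 Proof of Theorem 4

Let $\tau=\sqrt{1+2r}-1$, so that $\tau+\tau^2/2=r$ and $\tau<r$. The claimed ratio is $\tau/(1+\tau)$.

*1. Guarantee.* Put $E=KL_k-f(N_K)$. For real $z\in[0,K)$, Lemma 1 gives $\delta_{\lfloor z\rfloor+1}\ge(E-z\delta_K)/k$. Use this bound for $z\le\tau k$, and use $\delta_{\lfloor z\rfloor+1}\ge\delta_K$ for larger $z$. Then
$$f(N_K)=\int_0^K\delta_{\lfloor z\rfloor+1}\,dz\ \ge\ \tau E+k\delta_K\Big(r-\tau-\frac{\tau^2}2\Big)=\tau E .$$
Rearranging gives $f(N_K)\ge\frac\tau{1+\tau}KL_k$.

*2. A tight instance.* Take a large $k$ for which $K=rk$ is an integer. Put
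$$k'=k-1,\qquad T=\lfloor\tau k\rfloor<K,\qquad z_t=1+\frac{(T+1-t)_+}{k'}\quad(t\in[K]).$$
The target is uniform on $K$ blocks of $M>k'$ points each. Block $t$ has $k'$ special points $(c,t)$, for $c\in[k']$, and $M-k'$ ordinary points.

In (1), one prototype can serve $M$ target points in full, and serving $j$ from $i$ is *worth* $S_{ij}/M$. The source points are as follows, with all unlisted worths equal to zero.

- The *hub* is worth $z_t/M$ on each ordinary point of block $t$, for every $t$.
- *Specialist* $c\in[k']$ is worth $1/k'$ on $(c,t)$ for each $t\le T$, and worth 1 on $(c,K)$.
- *Decoy* $t\in[T]$ is worth $(z_t-1)/M$ on each ordinary point of block $t$, and $\frac1{k'}\big(1+\frac{T+1}M\big)$ on each special point of block $t$.

The total worth of decoy $t$ is $z_t+t/M$, which strictly decreases in $t$.

Suppose greedy has chosen decoys $1,\dots,t-1$, where $t\le T+1$. Each serves its own block in full, so every target point receives the best worth available among the chosen points. A new prototype therefore gains at most the sum of its $M$ largest improvements on the current worths.

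This bound is at most $z_t$ for the hub, equals $z_t$ for a specialist, and is 0 for a decoy already chosen. An unchosen decoy $s$ gains exactly $z_s+s/M$. By induction, greedy must choose decoys $1,\dots,T$ in order. The next gain is at most $z_{T+1}=1$, and so are all later gains.

Write $\Sigma=\sum_{t\le K}z_t=K+T(T+1)/(2k')$. We have shown that $f(N_K)\le\Sigma+T^2/M$. The hub and the specialists give
$$KL_k\ge(1-k'/M)\,\Sigma+T+k'.$$
Let $M\to\infty$ and then $k\to\infty$. The resulting upper bound on the ratio tends to
$$\frac{r+\tau^2/2}{r+\tau^2/2+\tau+1}=\frac{\tau+\tau^2}{(1+\tau)^2}=\frac\tau{1+\tau}.\qquad∎$$

### A.6 Proof of Theorem 5

*1. A sufficient vector.* Put $J=\lceil k\ln(1/\varepsilon)\rceil$ and $\omega=(1-1/k)^J\le\varepsilon$. Take pieces of size $s_t=(1-1/k)^{t-1}/k$ for $t\in[J]$, followed by $2k$ pieces of size $\omega/k$. Their total is $1+\omega$. Let $w$ be these pieces divided by $1+\omega$.

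Let $\mu$ be the weight vector of an optimal $k$-medoids solution. Give the first $J$ pieces, in order, to the prototype whose unmet weight is largest. We claim that the total unmet weight before step $t$ is at most $ks_t$.

This holds at $t=1$. If the largest unmet weight is at least $s_t$, the total falls by $s_t$. Otherwise that weight is met in full, and the total falls by at least a $1/k$ fraction. In both cases the new total is at most $(k-1)s_t$, which proves the claim.

After $J$ steps the unmet weight is at most $\omega$. Rounding each of its at most $k$ parts up to a multiple of $\omega/k$ uses at most $2k$ further pieces. Place any leftover pieces arbitrarily. The normalized measure dominates $\mu/(1+\omega)$, so its OT similarity is at least $L_k/(1+\omega)\ge(1-\varepsilon)L_k$.

*2. The lower bound.* Let $w$ be $(k,\varepsilon)$-sufficient with $\varepsilon\le1/e$. Put $k'=k-1$ and $\zeta=1/\ln(1/\varepsilon)$, and let $F(x)$ be the sum of the entries of $w$ that are at most $x$.

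For $s\in(0,1)$, take $S$ to be the $k\times k$ identity and $\nu=(s/k',\dots,s/k',1-s)$. Then $L_k=1$. Sufficiency gives a placement of the entries of $w$ whose total excess over $\nu$, and whose total deficit, are both at most $\varepsilon$.

Among the first $k'$ target points, those receiving an entry larger than $(1+\zeta)s/k'$ have total $\nu$-mass at most $\varepsilon/\zeta$. The others receive total weight at least $s-\varepsilon/\zeta-\varepsilon$. Hence
$$F(x)\ge\frac{k'x}{1+\zeta}-\frac{2\varepsilon}\zeta\qquad\text{for }0<x\le1/k'.$$
Each nonzero entry of $w$ contributes exactly 1 to $\int_0^\infty F(x)x^{-2}dx$. Restricting this integral to $[\varepsilon/(\zeta k'),\,1/k']$ gives
$$K\ \ge\ k'\Big(\frac{\ln(\zeta/\varepsilon)}{1+\zeta}-2\Big)=(1-o(1))(k-1)\ln(1/\varepsilon).\qquad∎$$

## B Additional Related Works

**Equal and free weights.** When the budget divides the number of target points, selecting distinct uniform prototypes is Monroe's committee rule, and $k$-medoids is the Chamberlin–Courant rule. Skowron et al. (2015) give a $1-1/e$ approximation for Monroe's rule with any positional scoring function. Like the guarantee of Chanda et al. (2026), it is relative to the equal-weight optimum. Work on uniform quantization, such as Chevallier (2018), studies rates of convergence in Wasserstein distance. We know of no earlier determination of the thresholds in Theorems 2–4.

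**Rounding weights.** Rounding a weighted solution to integer multiplicities is classical in apportionment and experimental design (Pukelsheim and Rieder, 1992). Theorem 1 is the version of that argument needed here. The geometric pieces in Theorem 5 rely on the familiar $(1-1/k)^t$ decay of greedy covering.

**Tools used in the proofs.** The relaxation (3) goes back at least to Cornuéjols et al. (1977). The concavity estimate in (6) is the usual one for rounding coverage programs (Ageev and Sviridenko, 2004). Filmus et al. (2024) also mix an LP solution with a second fractional solution before rounding, for a different purpose. The variance bound (7) is the standard argument for self-bounding functions (Boucheron et al., 2013). The repeated reduction from Set Cover follows Guha and Khuller (1999). Lemma 2 expresses the substitutes property of assignment problems (Shapley, 1962), and (9) is translation submodularity in the sense of Murota (2003). The new steps are the level-by-level balance of coverage against capacity in Theorem 2, the inequality of Lemma 1, and the instances showing that both are tight.
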